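# Short names for DPLL vertices, and threshold-free hybrid speed-ups of ordered DPLL and PPSZ on every k-CNF formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid tree search hands a subtree to a small quantum computer once its vertices fit on the device. A vertex is usually named by its partial assignment or its branching choices, and both can take linear space even in a tiny subtree. We ask whether the space needed to name and decode a vertex can instead be bounded in terms of the size of the subtree.

We answer this for $k$-CNF formulas on $n$ variables, with $k$ fixed, and for DPLL with the unit rule and a static variable order. For every $g>0$ there is a $\delta>0$ such that subtrees with at most $2^{\delta n}$ vertices can be navigated in work space $gn$, given a table computed classically in time $O(2^{gn})$. We deduce that, for all $\kappa,\lambda>0$, a hybrid algorithm with $\kappa n$ qubits solves every such formula in time $O(T^{1-\varepsilon}+2^{\lambda n})$. Here $T$ is the number of vertices that this DPLL algorithm visits, and $\varepsilon>0$ is a very small constant depending on $k,\kappa,\lambda$.

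For PPSZ with constant implication size we obtain the full Grover factor of $\sqrt2$ per qubit on every satisfiable formula, until the speed-up is quadratic and up to an arbitrarily small loss in the exponent. In particular, 3-SAT can be solved with $\kappa n$ qubits in time $O(1.3071^n\,2^{-\kappa n/2})$ for every $0<\kappa\le0.386$.

## 1 Introduction

A quantum computer with $\kappa n$ qubits can accelerate some exponential-time algorithms on instances of size $n$, however small the constant $\kappa$ is. Such *threshold-free* speed-ups were first obtained for Schöning's algorithm [2] and for Hamiltonian cycles in cubic graphs [3]. Rennela, Brand, Laarman and Dunjko [1] placed them in a general framework for tree search, and Booth et al. [4] studied related partially quantum searches for constraint programming.

For the two main exact SAT algorithms, the results of [1] are conditional. The speed-up of PPSZ needs bounded index width and an assumption on the variable orders. The speed-up of DPLL needs large subtrees near the leaves, which [1] guarantees only for large $k$ under the Strong Exponential Time Hypothesis. The unconditional 3-SAT algorithm of [2] starts from the base $4/3$, so for small $\kappa$ it is slower than classical PPSZ.

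The difficulty lies in the representation of vertices. Take a complete binary tree of depth $n/2$, and attach a comb of depth $n/2$ to each leaf. A comb has $O(n)$ vertices, yet its last vertex needs $n/2$ bits, whether we store variables or branching choices. For $\kappa<1/2$, either representation delegates only subtrees of linear size. Numbering the vertices would be far shorter, but [1] sets this option aside because it is unclear how to use such numbers in little space. This suggests our question:

> *Can the vertices of a small DPLL subtree be given short names that can also be decoded in small space?*

Short names exist by counting, so the issue is decoding. The decoder has no room for the assignment that it decodes, and a single round of unit propagation may read most of that assignment. Our contributions are as follows. Throughout, $k$ is fixed, and *ordered DPLL* means DPLL with the unit rule and a static variable order.

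- We show that subtrees of ordered DPLL with at most $2^{\delta n}$ vertices can be enumerated in space $gn$, where $g\to0$ as $\delta\to0$, given a classically computed table (Theorem 3.4).
- We obtain a threshold-free polynomial speed-up of ordered DPLL on every family of $k$-CNF formulas on which it takes exponential time (Theorem 4.1). The comparison is with the actual run on the given formula, including early termination.
- We remove the index-width and variable-order assumptions for PPSZ with constant implication size. The saving is $2^{\kappa n/2}$, up to a full quadratic speed-up and an arbitrarily small loss in the exponent (Theorem 4.3).

Our space-saving lemma belongs to the line of overlap arguments of Hopcroft, Paul and Valiant [8] and Paul and Reischuk [9]. Its special case for plain Horn closures is close to what the game of Dymond and Tompa [10] gives, and we do not claim that case as new. The lemma also uses counting in the manner of Immerman and Szelepcsényi [12]. Williams' simulation [11] saves much more space for circuits, but unit propagation proceeds in an order that depends on the data. The main new step is Lemma 3.3, which makes the search for the next piece of a vertex local.

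Section 2 gives the background. Section 3 constructs the names, and Section 4 derives the hybrid algorithms. Section 5 discusses their limitations. The appendices contain the proof of the space-saving lemma and the quantum subroutines.

## 2 Background

This section fixes the algorithms and the computational model. Logarithms are binary, and $n$ is sufficiently large in terms of all constants.

### 2.1 Satisfiability and Horn systems

We use the sparsification lemma in the following form.

**Lemma 2.1** ([14, 15]). *For all $k$ and $\eta>0$ there is a $D$ with the following property. From a $k$-CNF formula $G$ on $N$ variables one can compute, in time $2^{\eta N}\mathrm{poly}(N)$, at most $2^{\eta N}$ formulas $G_t$ such that:*

1. *$G$ is equivalent to $\bigvee_tG_t$;*
2. *each variable occurs in at most $D$ clauses of each $G_t$;*
3. *every clause of $G_t$ is contained in a clause of $G$, and every clause of $G$ contains a clause of $G_t$.*

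Property 3 holds because the algorithm of [14] only replaces clauses by subclauses, namely the heart or the petals of a sunflower.

A *Horn system* on a set of atoms is a set of rules $B\to h$. The body $B$ is a set of atoms, and the head $h$ is an atom or $\bot$. The closure $\mathrm{cl}(A)$ is the least superset of $A$ closed under the rules whose head is an atom. A *model* is a closed set containing no body of a rule with head $\bot$. A set is *consistent* if it lies in a model, or equivalently if its closure is a model.

A Horn system is also a CNF formula with one variable per atom. Subclauses of Horn clauses are Horn, so Lemma 2.1 turns a Horn system into a list of Horn systems.

### 2.2 The ordered DPLL algorithm

Let $F$ be a $k$-CNF formula on $x_1,\dots,x_n$, with $k\ge2$ and no empty clause. Ordered DPLL applies the unit rule exhaustively, backtracks at a conflict, and otherwise branches on the first unassigned variable. Any deterministic polynomial-time rule may decide which value to try first.

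Let $\mathcal H_F$ be the Horn system on the $2n$ literals with the rules

$$\{\bar l' : l'\in C\setminus\{l\}\}\to l\quad(l\in C\in F),\qquad \{x_i,\bar x_i\}\to\bot .$$

We identify a string $\alpha\in\{0,1\}^d$ with the literals that it assigns to $x_1,\dots,x_d$. Unit propagation from $\alpha$ avoids a conflict exactly when $\alpha$ is consistent in $\mathcal H_F$.

The *search tree* $\mathcal T$ consists of the consistent strings of length at most $n$. Its vertices at depth $n$ are the solutions of $F$. We assume that the root is consistent, as otherwise $F$ is refuted at once.

Let $T$ be the number of vertices that depth-first search visits up to the first solution, or $|\mathcal T|$ if there is none. This is the run-time of ordered DPLL up to polynomial factors. For $u\in\mathcal T$ and $d\ge|u|$, the *width* $\mathrm{wd}(u,d)$ is the largest number of descendants of $u$ at a single depth between $|u|$ and $d$.

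### 2.3 The PPSZ algorithm

A literal is *$s$-implied* if it follows from at most $s$ clauses. A PPSZ trial [16] draws a uniform variable order $\pi$ and a uniform $y\in\{0,1\}^n$, and assigns the variables in the order $\pi$. If the current restriction of $F$ $s$-implies a value for $x_v$, that value is used. Otherwise $x_v=y_v$. We write $p_s(F)$ for the probability that the result satisfies $F$.

Let $\gamma_k$ be any constant with the following property: for every $\eta>0$ there is an $s$ such that $p_s(F)\ge2^{-(\gamma_k+\eta)n}$ for all satisfiable $k$-CNF formulas on sufficiently many variables. By [16, 17, 18] one may take $\gamma_3=2\ln2-1<0.3863$.

### 2.4 Quantum algorithms for tree search

A *hybrid algorithm* is a randomized classical algorithm that can run circuits on at most $\kappa n$ qubits and measure them at the end. Its time counts classical steps and quantum gates. No quantum random-access memory is used.

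*Space* counts the work bits of a deterministic Turing machine, including its positions in the read-only input. An input may be supplied by a subroutine that returns a requested bit, in which case the two space bounds add. We store an $m$-element subset of a universe of size $U$ by its gaps, using $O(m\log(2U/m))$ bits.

The next two lemmas are adaptations of known results and are proved in Appendix B.

**Lemma 2.2** (after [13]). *Suppose a bit $f(z)$ is computed in space $S\ge\log n$ from $z$ and from classical read-only data. Then $|z,c\rangle\mapsto|z,c\oplus f(z)\rangle$ has a circuit with $O(S)$ clean ancillas and $2^{O(S)}$ gates, constructible in time $2^{O(S)}$.*

**Lemma 2.3** (after [5, 6]). *Consider a binary tree of depth at most $n$ whose vertices have $\nu$-bit names, with $\nu=O(n)$. Suppose parents, children and solutions are computed by circuits with $S$ ancillas and $G$ gates. For $M\le2^n$ there is a test using $O(\nu+S+\log(nM))$ qubits and $\sqrt M\,G\,\mathrm{poly}(n)$ time which, except with probability $2^{-3n}$:*

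- *answers "clear" if the tree has no solution and at most $M/128$ vertices;*
- *answers "not clear" if it has a solution or more than $M$ vertices.*

## 3 Space-efficient representation of search trees

Section 3.1 gives a tool for computing closures in small space. Section 3.2 uses it to encode vertices, and Section 3.3 turns the codes into an enumeration.

### 3.1 Closures with interventions

Along a path of the search tree, propagation alternates with decisions. The following lemma handles this alternation when each batch of decisions depends on a small, known set of atoms.

**Lemma 3.1.** *For all $k,C,\sigma>0$ there is an integer $K$ such that the following holds for large $N$, with $b=\lceil N/K\rceil$ and $Cb\le\sigma N$. Suppose that subroutines specify:*

- *a Horn system on $N$ atoms with bodies of size at most $k$, and a set $A$ of atoms;*
- *for $1\le j\le K$, a set $W_j$ of at most $Cb$ atoms and a map $\varphi_j$ from subsets of $W_j$ to sets of at most $b$ atoms.*

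*Define*

$$L_0=\mathrm{cl}(A),\qquad L_j=\mathrm{cl}\big(L_{j-1}\cup\varphi_j(L_{j-1}\cap W_j)\big).$$

*Then membership in each $L_j$ can be decided in space $\sigma N$, plus the space of the subroutines.*

The proof is in Appendix A. Taking all interventions $\varphi_j$ to be empty, and checking the rules with head $\bot$ one by one, gives the following.

**Corollary 3.2.** *For bounded body size and every $\sigma>0$, membership in $\mathrm{cl}(A)$ and consistency of $A$ can be decided in space $\sigma N$, plus the space of the subroutines. In particular, membership in $\mathcal T$ can be decided in space $\sigma n$.*

### 3.2 Short codes for vertices

We cut a path into $K$ blocks and describe each block by its rank among the possible continuations. In a narrow subtree these ranks are short. However, deciding which continuations are possible may involve the whole formula, so Lemma 3.1 does not apply directly.

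We therefore also record where propagation crosses a sphere around the block. At a suitable radius this record is cheap, and it separates the block from the rest of the formula.

**Lemma 3.3.** *For all $k$ and $g>0$ there are a $\delta>0$, a table computable from $F$ in time $O(2^{gn})$, and a decoder working in space $gn$ with the following property. Given the table, a read-only vertex $u$, a depth $d$ and a code of at most $gn$ bits, the decoder returns any requested bit of a string of length $d$ extending $u$. If $\mathrm{wd}(u,d)\le2^{\delta n+1}$, then every descendant of $u$ at depth $d$ has a code.*

*Proof.* It suffices to obtain code length and space $O(gn)$ with absolute constants, and then rescale $g$. Put $N=2n$.

*Reduction to bounded degree.* Apply Lemma 2.1 to $\mathcal H_F$ with $\eta=g/4$. The table is the resulting list of Horn systems $\mathcal H_t$.

Let $\alpha$ be a descendant of $u$ at depth $d$. It lies in a model of $\mathcal H_F$, hence in a model of some $\mathcal H_t$. Fix this $t$, and take all closures in $\mathcal H_t$. Every model of $\mathcal H_t$ is a model of $\mathcal H_F$.

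Join two atoms if they occur in a common rule of $\mathcal H_t$. The degree of this graph is at most a constant $\Delta\ge2$ depending only on $k$ and $g$. We now choose, in order:

- $\theta>0$, small in terms of $g$ and $\Delta$;
- $R$ with $\sum_{r=1}^R1/r\ge1/\theta$, and $C=2(R+1)\Delta^R$;
- $K$ from Lemma 3.1 with $\sigma=g$, and $b=\lceil N/K\rceil$;
- a positive rational $\delta\le g/K$.

Split $x_{|u|+1},\dots,x_d$ into consecutive blocks $B_1,\dots,B_K$ of at most $b$ variables, some possibly empty. Let $\beta_j$ be the part of $\alpha$ in $B_j$, and put

$$L_0=\mathrm{cl}(u),\qquad L_j=\mathrm{cl}(L_{j-1}\cup\beta_j).$$

These are all models of $\mathcal H_t$. The numbers $a_j=|L_j\setminus L_{j-1}|$ sum to at most $N$.

*Choosing a sphere.* Let $S_{j,r}$ be the set of atoms at distance exactly $r$ from the set of literals of $B_j$. These spheres are disjoint, and $|S_{j,r}|\le2b\Delta^r$. By the choice of $R$, some $r_j\in\{1,\dots,R\}$ satisfies

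$$|Z_j|\le\theta a_j/r_j,\qquad\text{where } Z_j=(L_j\setminus L_{j-1})\cap S_{j,r_j}. \tag{1}$$

Otherwise the spheres would contain more than $a_j$ atoms of $L_j\setminus L_{j-1}$. Write $S_j=S_{j,r_j}$, and let $W_j$ be the ball of radius $r_j$. Then $|W_j|\le Cb$.

*Local continuations.* Given $V\subseteq W_j$, call an assignment $\beta$ to $B_j$ *admissible for $V$* if there is a set $Y\subseteq W_j$ such that:

1. $Y\supseteq V\cup\beta$;
2. $Y\cap S_j=(V\cap S_j)\cup Z_j$;
3. $Y$ satisfies every rule whose atoms all lie in $W_j$.

Take $V=L_{j-1}\cap W_j$. Then $\beta_j$ is admissible, as witnessed by $Y=L_j\cap W_j$.

Conversely, let $\beta$ be admissible with witness $Y$, and put $L'=Y\cup(L_j\setminus W_j)$. Rules inside $W_j$ hold in $L'$ by condition 3. Any other rule has an atom at distance greater than $r_j$, so all its atoms are at distance at least $r_j$. There $L'$ agrees with $L_j$, by condition 2. Thus $L'$ is a model.

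Since $L'$ contains $L_{j-1}\cup\beta$, the string $u\beta_1\cdots\beta_{j-1}\beta$ is a vertex of $\mathcal T$. Hence at most $\mathrm{wd}(u,d)\le2^{\delta n+1}$ assignments are admissible for $V$. Let $\rho_j$ be the lexicographic rank of $\beta_j$ among them.

*The code.* The code of $\alpha$ consists of $t$ and the triples $(r_j,Z_j,\rho_j)$. The index $t$, the radii and the ranks take $O(gn)$ bits in total.

Put $z_j=|Z_j|$. As a subset of $S_j$, the set $Z_j$ takes

$$O\big(z_jr_j\log\Delta+z_j\log(4b/z_j)+\log n\big)$$

bits. By (1), $\sum_jz_j\le\sum_jz_jr_j\le\theta N$. Concavity of $z\log(4b/z)$ and $Kb\le2N$ then bound the total by $O(\theta N\log(\Delta/\theta))+O(K\log n)$. This is $O(gn)$ for small enough $\theta$.

*The decoder.* Given any code, define $\varphi_j(V)$ to be the $\rho_j$-th assignment admissible for $V$, or the all-zero assignment if there is no such assignment. Exhaustive search over $\beta$ and $Y$ computes $\varphi_j$ in space $O(Cb)$, in addition to the $O(gn)$ bits needed to read the table.

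Apply Lemma 3.1 to $\mathcal H_t$, with $A=u$ and these interventions. To return a bit in $B_j$, compute the set $L_{j-1}\cap W_j$ and apply $\varphi_j$. This takes space $O(gn)$. For the code of $\alpha$, induction on $j$ shows that the interventions return $\beta_1,\dots,\beta_K$. ∎

### 3.3 Enumerating narrow subtrees

Lemma 3.3 assumes that the subtree is narrow. We can verify this assumption one level at a time.

**Theorem 3.4.** *For all $k$ and $g>0$ there is a rational $\delta\in(0,g)$ such that the following holds with $M=2^{\lfloor\delta n\rfloor}$. Given a table computed from $F$ in time $O(2^{gn})$, a read-only vertex $u\in\mathcal T$ and a depth $d$, one can decide in space $gn$ whether $\mathrm{wd}(u,d)\le M$.*

*If so, then for each depth $i$ with $|u|\le i\le d$, one can count the descendants of $u$ at depth $i$ and compute any bit of the $\rho$-th one in lexicographic order, in the same space.*

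*Proof.* Use Lemma 3.3 with $g$ divided by a sufficiently large absolute constant. Let $\mathcal D_i$ be the set of descendants of $u$ at depth $i$, and let $\mathcal D_i'\subseteq\mathcal D_i$ consist of those that have a code.

Corollary 3.2, with the decoder as a subroutine, decides whether a code represents a vertex. Two decoded strings can be compared bit by bit. By looping over a constant number of codes, we can therefore count the distinct elements of $\mathcal D_i'$ and find a code for its $\rho$-th element.

Suppose $\mathrm{wd}(u,i-1)\le M$. The tree is binary, so $\mathrm{wd}(u,i)\le2M$, and Lemma 3.3 gives $\mathcal D_i'=\mathcal D_i$. We may thus count the levels in order, stopping if one has more than $M$ elements. Every count made is exact. ∎

If each variable of $F$ occurs a bounded number of times, sparsification is unnecessary and so is the table. For every $g>0$, bounded-occurrence formulas with subexponential ordered DPLL trees can therefore be decided classically in space $gn$.

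## 4 Hybrid speed-ups for satisfiability

### 4.1 Threshold-free speed-ups for ordered DPLL

Theorem 3.4 saves space at a heavy cost in time: navigating a subtree of size $2^{\delta n}$ may take time $2^{O(gn)}$, with $g$ much larger than $\delta$. We offset this with a hierarchy of size thresholds. Each quantum test uses short names only in a part of the tree that is negligible compared with the test's own threshold.

**Theorem 4.1.** *For all $k$ and $\kappa,\lambda>0$ there are an $\varepsilon>0$ and a hybrid algorithm using at most $\kappa n$ qubits with the following property. On every $k$-CNF formula, with probability at least $2/3$, it returns a solution or correctly reports that none exists within time*

$$O\big(T^{1-\varepsilon}+2^{\lambda n}\big),$$

*where $T$ is the number of vertices visited by ordered DPLL on that formula.*

*Proof.* Choose a large integer $P$ and a small rational $\delta^*\in(0,\min\{\lambda,1\})$. Put $d_i=\lfloor in/P\rfloor$ for $0\le i\le P$, and $d_{P+1}=n$. *Window $i$* consists of the vertices $w$ with $d_{i-1}\le|w|<d_i$.

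*Thresholds.* List the pairs $(i,j)$ with $1\le i<j\le P+1$ in the order

$$(1,P+1),(1,P),\dots,(1,2),\ (2,P+1),\dots,(2,3),\ \dots,\ (P,P+1).$$

Set $\delta_{1,P+1}=\delta^*$. Obtain each later $\delta_{i,j}$ from Theorem 3.4, with $g$ equal to the preceding value divided by a large constant $c$. Put $M_{i,j}=2^{\lfloor\delta_{i,j}n\rfloor}$, and compute all the tables classically. Two properties follow:

(a) for $j\ge i+2$, subtrees of width at most $M_{i,j-1}$ can be recognized and enumerated in space $\delta_{i,j}n/c$;

(b) $M_{i-1,j'}\ge M_{i,j}$ for all $j,j'$.

*Auxiliary trees.* Call a vertex $u$ at depth $d_i$ *$(i,j)$-narrow* if $j=i+1$ or $\mathrm{wd}(u,d_{j-1})\le M_{i,j-1}$.

For $w$ in window $i$, the tree $\mathcal A_{i,j}(w)$ contains all descendants of $w$ down to depth $d_i$. Below those that are $(i,j)$-narrow, it continues down to depth $d_j$. It is a subtree of $\mathcal T$.

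The vertex $w$ is held classically. We name a vertex $v$ of $\mathcal A_{i,j}(w)$ by:

1. its depth;
2. its bits in positions $d_{i-1}+1,\dots,d_i$, which determine its ancestor $u$ at depth $d_i$;
3. the rank of its ancestor at depth $\min\{|v|,d_{j-1}\}$ among the descendants of $u$ at that depth;
4. its bits after position $d_{j-1}$.

Parts that do not apply to $v$ are set to zero. A name has at most $2n/P+\delta^*n+O(\log n)$ bits.

Treat the name as read-only input. By (a), any bit of $v$ can be computed in space $O(\delta_{i,j}n/c)$. In the same space we can test whether a child belongs to $\mathcal A_{i,j}(w)$, using Corollary 3.2 and (a). We can also compute any bit of the name of a child or of the parent: try all ranks and compare the decoded strings bit by bit.

For large enough $c$, Lemma 2.2 gives circuits for these operations with $M_{i,j}^{1/4}\mathrm{poly}(n)$ gates. Let *test $(i,j)$ at $w$* be Lemma 2.3 applied to $\mathcal A_{i,j}(w)$ with parameter $M_{i,j}$. It takes time $M_{i,j}^{3/4}\mathrm{poly}(n)$ and uses $O(n/P+\delta^*n)$ qubits. We choose $P$ and $\delta^*$ to make this at most $\kappa n$.

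*The algorithm.* Run the following classical procedure from the root.

> **Visit$(w,J)$**
> 1. If $|w|=n$, output $w$ and halt.
> 2. Let $i$ be the window of $w$. If $|w|=d_{i-1}$, set $J=\{i+1,\dots,P+1\}$.
> 3. For each $j\in J$, run test $(i,j)$ at $w$. Remove $j$ from $J$ if the answer is "clear".
> 4. If $J\neq\emptyset$, call Visit on each child of $w$, in DPLL's order, with a copy of $J$.

If the procedure returns without output, report that $F$ is unsatisfiable. At most $P2^{n+1}$ tests are run, so with probability $1-o(1)$ they all behave as in Lemma 2.3. Assume that they do.

*Correctness.* Let $x$ be a solution, and let $u$ be its ancestor at depth $d_i$. Let $j$ be the least index in $\{i+1,\dots,P\}$ with $\mathrm{wd}(u,d_j)>M_{i,j}$, or $j=P+1$ if there is none. Then $u$ is $(i,j)$-narrow.

Consider any ancestor $w$ of $x$ in window $i$. If $j\le P$, then $\mathcal A_{i,j}(w)$ has more than $M_{i,j}$ vertices. If $j=P+1$, it contains $x$. In both cases $j$ stays in $J$. No ancestor of a solution is pruned, so the algorithm finds the same first solution as DPLL, if one exists.

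*Run-time.* Say that a test *fires* if it answers "not clear". Suppose test $(i,j)$ fires at a vertex $w$ that is not an ancestor of the first solution. The subtree of $w$ then has no solution and lies entirely among the $T$ vertices visited by DPLL. By Lemma 2.3 it has more than $M_{i,j}/128$ vertices.

Subtrees rooted at the same depth are disjoint. Hence test $(i,j)$ fires at most

$$n\,(1+128\,T/M_{i,j})$$

times, including at the ancestors of the first solution.

Except at the root, test $(i,j)$ is run at $w$ only if test $(i,j)$ or some test $(i-1,j')$ fired at the parent of $w$. By (b), it is therefore run $O(Pn(1+T/M_{i,j}))$ times. The total time is

$$\mathrm{poly}(n)\sum_{i,j}\Big(M_{i,j}^{3/4}+T\,M_{i,j}^{-1/4}\Big)+O(2^{\delta^*n})
=O\big(2^{\lambda n}+T\,2^{-\varepsilon n}\big),$$

where $\varepsilon=\delta_{P,P+1}/5$. Since $T\le2^{n+1}$, the theorem follows. ∎

**Corollary 4.2.** *Fix $k$. On every family of $k$-CNF formulas with $T\ge2^{\Omega(n)}$, ordered DPLL has a threshold-free polynomial speed-up.*

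*Proof.* Choose $\lambda$ so that $T\ge2^{2\lambda n}$ on the family, and apply Theorem 4.1. ∎

For example, this applies with high probability to random $k$-CNF formulas with $k\ge3$ and constant clause density above $2^k\ln2$. These are unsatisfiable and require resolution refutations of exponential size [23].

### 4.2 The full Grover saving for PPSZ

PPSZ consists of independent trials, so a short seed can serve as the name of a trial. Corollary 3.2 then leaves almost the whole device available for the seed.

**Theorem 4.3.** *For all $k,s$ and $\kappa,\eta>0$ there is a hybrid algorithm using at most $\kappa n$ qubits that finds a solution of any satisfiable $k$-CNF formula $F$ in expected time*

$$O\Big(2^{\eta n}\max\big\{p^{-1/2},\ 2^{-\kappa n/2}p^{-1}\big\}\Big),\qquad p=p_s(F).$$

*The algorithm does not need to know $p$.*

*Proof.* Let $\theta>0$ be small.

*Reduction to sparse formulas.* For each subformula of at most $s$ clauses of $F$, collect all non-tautological clauses on its variables that it implies. The resulting formula $F^s$ is equivalent to $F$ and has width at most $ks$. Lemma 2.1 gives a table of at most $2^{\theta n}$ formulas $F_t$ with bounded occurrences.

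Define the *unit trial* $(\pi,y)$ on $F_t$ as follows. It assigns the variables in the order $\pi$. If some clause of $F_t$ has been reduced to a single literal of $x_v$, it satisfies the first such clause. Otherwise it sets $x_v=y_v$.

Suppose that the PPSZ trial $(\pi,y)$ on $F$ produces a solution $x^*$, and choose $t$ such that $x^*$ satisfies $F_t$. We claim that the unit trial $(\pi,y)$ on $F_t$ also produces $x^*$. Assume that the two trials agree before $x_v$.

Any value forced in the unit trial agrees with $x^*$, because $x^*$ satisfies $F_t$. If PPSZ forces a literal $l$ of $x_v$, then $F^s$ has a clause consisting of $l$ and literals already set to false. This clause contains a clause of $F_t$, which must include $l$ because $x^*$ satisfies it. So the unit trial also forces $l$. If the unit trial does not force $x_v$, then neither does PPSZ, and both use $y_v$. This proves the claim.

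Call $(\pi,y)$ *good* if the unit trial on some $F_t$ produces a solution of $F$. A uniform pair is good with probability at least $p$.

*Evaluation in small space.* In a unit trial, the value of $x_v$ depends only on $y_v$ and on the boundedly many earlier variables that share a clause with $x_v$. For each assignment to those variables, introduce a Horn rule whose body is that assignment and whose head is the resulting literal of $x_v$. The closure of the empty set is exactly the outcome of the trial.

By Corollary 3.2, any bit of this outcome can be computed in space $O(\theta n)$, given the table and read-only access to $\pi$ and $y$. Looping over $t$ and over the clauses of $F$ decides goodness in the same space.

*Search over seeds.* Represent $(\pi,y)$ by a string $\omega$ that gives each variable one bit of $y$ and a priority of $3\lceil\log n\rceil$ bits. Break ties by index. There are no ties with probability at least $1/2$, and in that case the order is uniform. A uniform $\omega$ is therefore good with probability $q\ge p/2$.

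Classically draw a uniform affine map $z\mapsto\omega(z)$ over $\mathbb F_2$, with domain $\{0,1\}^m$. Each bit of $\omega(z)$ can be computed from $z$ in logarithmic space. The strings $\omega(z)$ are uniform and pairwise independent, as in two-point sampling [22]. By the second moment inequality, some $\omega(z)$ is good with probability at least

$$\frac{2^mq}{1+2^mq}=\Omega(\min\{1,2^mp\}).$$

If a good seed exists, Grover search [21] finds one with constant probability in $O(2^{m/2})$ queries. The solution is then recovered and checked classically. By Lemma 2.2, one attempt uses at most $m+c\theta n$ qubits, for an absolute constant $c$, and takes time $2^{m/2+O(\theta n)}$.

Repeating with fresh affine maps, and taking

$$m=\min\{\lceil\log(1/p)\rceil,\ \lfloor(\kappa-c\theta)n\rfloor\},$$

gives the stated bound when $\theta$ is small enough. As $p$ is unknown, we run all permitted values of $m$ with equal shares of time, which costs a factor $O(n)$. ∎

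**Corollary 4.4.** *For all $k\ge3$ and $\kappa,\eta>0$, $k$-SAT can be decided with bounded error, using $\kappa n$ qubits, in time*

$$O\big(2^{(\gamma_k-\frac12\min\{\kappa,\gamma_k\}+\eta)n}\big).$$

*Proof.* Choose $s$ as in Section 2.3, apply Theorem 4.3, and stop after a constant multiple of the resulting bound on the expected time. ∎

For 3-SAT this gives time $O(1.3071^n\,2^{-\kappa n/2})$ when $\kappa\le0.386$. With $0.3863n$ qubits it gives the full quadratic speed-up, in time $O(1.144^n)$. Theorem 4.3 holds formula by formula, so sharper analyses of the same PPSZ trial, such as [19, 20], can be substituted directly.

## 5 Discussion

### 5.1 What the results show

The run-time of ordered DPLL is the only property of its search tree that Theorem 4.1 uses. The structure needed for the speed-up comes from propagation itself: it is monotone and, after sparsification, local.

The statement is strong even for simple trees. Encode a circuit with $m$ inputs and $cm$ gates as a 3-CNF formula, and place the inputs first. Then $T\le2^m\mathrm{poly}(m)$. A classical algorithm with the guarantee of Theorem 4.1 would therefore beat exhaustive search by an exponential factor for circuits of every linear size.

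In [1], the P-completeness of propagation motivates the restriction to bounded index width. We avoid that restriction by allowing a query to take time $2^{\theta n}$, for arbitrarily small $\theta$. For PPSZ the resulting saving in the exponent is $\kappa/2$. A device with $\kappa n$ qubits can be simulated with overhead $2^{\kappa n}\mathrm{poly}(n)$, so a saving above $\kappa$ would also yield a faster classical algorithm.

### 5.2 Limitations

The results are asymptotic, and the classical computer stores tables of exponential size, although with an arbitrarily small exponent. Our bound on $1/\varepsilon$ in Theorem 4.1 is a tower of exponentials whose height grows with $1/\kappa$. We do not know whether $\varepsilon$ can be polynomial in $\kappa$. Nor do we know whether subtrees of size $M$ can be navigated in space $O(\log M)+o(n)$.

Theorems 3.4 and 4.1 do not cover dynamic variable orders, the pure literal rule, or clause learning. Lemma 3.3 needs each block of variables to be known in advance, and it needs the propagated state to be a Horn closure. Extending it to a dynamic branching heuristic is the natural next question.

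## Appendix A. Proof of Lemma 3.1

We first show how to decide membership in $L_K$ given the counts

$$q_j=|L_{j-1}\cap W_j|.$$

Choose a small $\theta>0$ and a large $i_0\ge3$, as specified in Section A.3. Then choose $I$ with

$$\theta\sum_{i=i_0}^{I}\frac1{i\log i}>k+2C. \tag{2}$$

This is possible because the series diverges. Put $Q_i=(i!)^2$ and $K=Q_I$. For $N\ge K$ we have $b\le2N/K$.

### A.1 A scale with few dependencies

For the analysis, list the atoms of $L_K\setminus A$ in *units* of at most $b$ atoms. First list $L_0\setminus A$ in an order of derivation. Then, for each $j$, list one *intervention unit*, consisting of

$$\varphi_j(L_{j-1}\cap W_j)\setminus L_{j-1},$$

followed by the remaining new atoms of $L_j$ in an order of derivation. This takes at most $K+(K+1)+N/b\le4K$ units. Add empty units at the end to obtain exactly $4K$.

Fix a deriving rule for each derived atom. A *dependency* leads from a source atom outside $A$ to a unit. There are two kinds:

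- from each body atom of a deriving rule to the unit containing its head;
- from each atom of $L_{j-1}\cap W_j$ to the $j$-th intervention unit.

There are at most $kN+KCb\le(k+2C)N$ dependencies.

At level $i$, divide the units into $Q_i$ equal consecutive intervals. These partitions are nested. A dependency has *level $i$* if its two ends lie in the same interval at level $i-1$ and in different intervals at level $i$. Each dependency has at most one level. By (2), some $i\in[i_0,I]$ has at most $\theta N/(i\log i)$ dependencies of level $i$.

Call the intervals at level $i-1$ *epochs* and those at level $i$ *segments*. With $Q=Q_i$, there are $Q$ segments and $Q/i^2$ epochs. Each segment lists at most $8N/Q$ atoms.

### A.2 Plans and their evaluation

A *plan* consists of:

- a level $i\in[i_0,I]$, with $Q=Q_i$;
- numbers $0=j(0)\le j(1)\le\dots\le j(Q)=K$, which assign interventions $j(s-1)+1,\dots,j(s)$ to segment $s$;
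- sets of atoms $U_1,\dots,U_Q$ with $\sum_s|U_s|\le\theta N/(i\log i)$.

In the *true plan*, $i$ is the level found above and the interventions are assigned to their actual segments. The set $U_s$ contains the sources of the level-$i$ dependencies into segment $s$.

For any plan, we define sets $A_0=A,A_1,A_2,\dots$, one for each epoch. Let $s$ be a segment in epoch $e$, and let $X$ be any set of at most $8N/Q$ atoms. A *pass* for $(s,X)$ maintains a set $Y\subseteq X$, initially empty. An atom is *known* if it lies in $A_{e-1}\cup U_s\cup Y$. To *saturate* is to add to $Y$, repeatedly, every atom of $X$ that is the head of a rule with known body.

The pass first saturates. It then treats the interventions $j$ assigned to $s$ in order:

1. Let $V$ be the set of known atoms in $W_j$.
2. If $|V|\neq q_j$, end the pass.
3. Otherwise add $\varphi_j(V)\cap X$ to $Y$, and saturate.

Let $\mathrm{Out}(s)$ be the union of the final sets $Y$ over all $X$, and put

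$$A_e=A_{e-1}\cup\bigcup_{s\text{ in epoch }e}\mathrm{Out}(s).$$

A plan is *legal* if every $U_s$ is contained in the union of the sets $\mathrm{Out}(s')$ over earlier segments $s'$ of the same epoch.

*Soundness.* For a legal plan, we show by induction on $s$ that $\mathrm{Out}(s)\subseteq L_{j(s)}$. At the start of a pass, all known atoms lie in $L_{j(s-1)}$. Saturation cannot leave a closed set, so before intervention $j$ all known atoms lie in $L_{j-1}$.

In particular, $V\subseteq L_{j-1}\cap W_j$. If $|V|=q_j$, these two sets are equal, and hence $\varphi_j(V)\subseteq L_j$. This completes the induction. The argument for segment $s$ uses legality only up to $s$.

*Completeness.* For the true plan, we show by induction on $s$ that the plan is legal up to $s$ and that $\mathrm{Out}(s)$ contains every atom listed in $s$. Legality at $s$ follows from the hypothesis for earlier segments.

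Take $X$ to be the set of atoms listed in $s$. The source of any dependency into $s$ lies in an earlier epoch, in $U_s$, or earlier in $s$ itself. In the first case it belongs to $A_{e-1}$ by induction.

Following the list, we see that each derived atom of $s$ is added by saturation. When intervention $j$ is reached, every atom of $L_{j-1}\cap W_j$ is known. By soundness, no other atom of $W_j$ is known. The count therefore equals $q_j$, and the intervention unit is added. Thus the pass obtains all of $X$.

It follows that an atom lies in $L_K$ exactly when it lies in the last set $A_e$ of some legal plan. The algorithm tries all plans.

### A.3 Cost analysis

The sets $U_s$ together form a subset of a universe of size $NQ$. Since $\log Q\le2i\log i$, a plan takes

$$O(\theta N\log(2/\theta))+O(K\log N)$$

bits.

The sets $A_e$ are never stored. Membership in $A_e$ is computed by running passes, which make recursive membership calls to $A_{e-1}$. Each level of the recursion stores $X$, the set $Y$ as a bit vector on $X$, the set $V$ as a bit vector on $W_j$, and some counters. This takes

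$$O\big((C+\log Q)N/Q\big)+O(\log N)$$

bits. The recursion has depth $Q/i^2$, so it uses

$$O\big((C+i\log i)N/i^2\big)+O(K\log N)$$

bits in total. Legality is checked with the same procedure. The given subroutines make no recursive calls to it, so their space is counted only once.

Choosing $\theta$ small and $i_0$ large makes the total at most $\sigma N/2$ for large $N$, and also ensures $Cb\le\sigma N$.

Finally, we compute the counts in order and store them in $O(K\log N)$ bits. Once $q_1,\dots,q_j$ are known, the algorithm above decides membership in $L_j$: replace all later interventions, and their sets $W$, by empty ones. This gives $q_{j+1}$. ∎

## Appendix B. Space-efficient quantum subroutines

### B.1 Proof of Lemma 2.2

We use the traversal of Lange, McKenzie and Tapp [13]. In the machine's configuration graph, the undirected component of the initial configuration is a tree containing exactly one halting configuration.

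Moving one step along the Euler tour of each component defines a permutation of the directed edges. An edge is described by $O(S)$ bits. The permutation and its inverse depend only on that description and on a constant number of input symbols near the heads. Both can be implemented by table lookup with $2^{O(S)}$ gates and $O(S)$ ancillas, so the permutation can be applied in place.

Starting at the initial configuration, apply the permutation $2^{O(S)}$ times, enough to complete the tour. Count the visits to accepting configurations. Flip the output bit if the count is positive, and reverse the computation. ∎

### B.2 Proof of Lemma 2.3

Montanaro's detection algorithm [5], based on [6], applies phase estimation to a walk on the tree. With size parameter $M'$, it uses $O(\sqrt{M'n})$ steps for constant error. We need two facts from its analysis.

- If there is no marked vertex and the tree has at most $M'$ vertices, it reports that there is none.
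- If there is a marked vertex, it reports this *whatever the size of the tree*. The reason is that the path to that vertex supports an eigenvector of eigenvalue 1 whose squared overlap with the root is at least $1/2$.

The root itself is checked separately. One step of the walk uses a constant number of name registers and of calls to the given circuits. Phase estimation adds $O(\log(nM'))$ qubits.

To test the size as well, one could use tree size estimation [7], but hashing suffices. If $M<128$, explore up to $M+1$ vertices directly. Otherwise put $M'=M/128$, and choose $m$ with $8M'\le2^m<16M'$. Draw a uniform affine map from names to $\{0,1\}^m$. Mark every solution and every vertex whose name maps to zero, and answer "clear" if no marked vertex is detected.

A tree with no solution and at most $M'$ vertices has no marked vertex with probability at least $7/8$. In a tree with more than $M$ vertices, the expected number of names mapping to zero is at least 8. By pairwise independence and Chebyshev's inequality, such a tree has a marked vertex with probability at least $7/8$. A tree with a solution always has one.

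Run the detection algorithm with error at most $1/8$. The required answer is then given with probability at least $3/4$. A majority vote over $O(n)$ independent repetitions reduces the error to $2^{-3n}$. ∎
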